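# Risk Aversion Can Accelerate Stochastic Convex Optimization: Minimax Rates for Mean-Semideviation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a mean-semideviation risk measure of a *merely convex* random cost can be minimized from $n$ samples in dimension $N$. Costs are bounded and Lipschitz. The order $p\ge1$ and the risk regularizer $\mathcal R$ are arbitrary, except that $\mathcal R(0)>0$ is required when $p>1$. Let $\omega$ and $\Omega$ be the moduli of continuity of $(\mathcal R^p)'$ and of its inverse, over the range of the centered cost. Our results are as follows:

- The minimax objective suboptimality is governed by
$$\min\Big\{\tfrac1{\sqrt n},\ \sqrt{\tfrac Nn}\,\Omega\Big(\sqrt{\tfrac Nn}\Big)\Big\}+\tfrac1{\sqrt n}\,\omega\Big(\tfrac1{\sqrt n}\Big).$$
The lower and upper bounds evaluate the moduli on slightly smaller and slightly larger ranges, respectively. They agree *up to constants* under a regularity condition at the two ends of the range.
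- For the entropic and Gaussian-antiderivative mean-semideviations, the rate is $\min\{n^{-1/2},N/n\}$. In fixed dimension, these problems are therefore *polynomially easier than risk-neutral ones*, with no strong convexity or smoothness of the cost. We characterize the regularizers for which the rate $n^{-1/2}$ can be beaten, and show that every exponent in $[1/2,1]$ occurs.
- A recursive algorithm, using one cost value and one subgradient per iteration, attains the upper bound within a factor $\log n$.

**Keywords.** Risk-Averse Optimization, Mean-Semideviations, Minimax Rates, Fast Rates, Stochastic Approximation, Online Newton Step.

## 1 Introduction

Risk aversion is usually regarded as a complication in stochastic optimization, because it replaces an expectation by a nested functional. Kalogerias and Powell [KP18] introduced the *mean-semideviations*
$$\rho(Z)=\mathsf EZ+c\,\big\|\mathcal R(Z-\mathsf EZ)\big\|_{\mathcal L_p},\tag{1}$$
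in which the positive part of the classical upper semideviation is replaced by a general *risk regularizer* $\mathcal R$. They showed that the slope of $\mathcal R$ is always a scaled cumulative distribution function (cdf). For convex costs, their $\textit{MESSAGE}^p$ algorithm has rate $n^{-1/4}$ if $p=1$ and $n^{-1/8}$ if $p>1$. Later work has sought to recover the rate $n^{-1/2}$, which is optimal for risk-neutral problems even in dimension one [NY83].

We show that $n^{-1/2}$ is the wrong target for a large part of this class. Under boundedness assumptions (Assumptions 1 and 2 below), our contributions are the following.

1. We bound the minimax rate from both sides by one explicit formula, for every $n$ and $N$ (Theorem 1). For $p=1$, the formula involves only the moduli of continuity of the cdf representing $\mathcal R$ and of its quantile function.
2. We deduce necessary and sufficient conditions on $\mathcal R$ for the rates $o(n^{-1/2})$ and $\mathcal O(n^{-1})$ in fixed dimension (Corollary 1).
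3. We introduce the $\textit{MENTOR}^p$ (*MEan-semideviation NewTOn Recursion of order $p$*) algorithm, which attains the upper bound within one logarithm (Theorem 2). An offline estimator removes the logarithm (Theorem 3).

### 1.1 Minimax Rates of Mean-Semideviations

Two effects determine the rate. First, if $\mathcal R^p$ is curved, two nearly optimal decisions must have nearly the same *random* cost, even when they are far apart. Most of the sampling noise then cancels when they are compared. Second, the mean in (1) is known only to accuracy $n^{-1/2}$, and this uncertainty is expensive wherever the slope of $\mathcal R^p$ changes abruptly. Fast rates therefore need a slope that is neither too flat nor too steep.

***Relation to the Literature:*** Zhang and Lan [ZL20] obtained the rate $n^{-1/2}$ for convex nested problems, including the mean-upper-semideviation of order one. They also showed that a nonsmooth outer function can force this rate even under strong convexity. Our Proposition 2 quantifies that effect for an arbitrary regularizer. Jia, Lan and Zhang [JLZ24] gave nearly matching bounds for mean-upper-semideviations of order $p>1$. Neither work obtains a rate faster than $n^{-1/2}$ without strong convexity.

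That curvature of a *loss* yields fast rates is well known in learning theory [BJM06, HAK07, vE+15, Meh17]. Those results concern a single expectation. They apply directly to the classical entropic risk $\log\mathsf Ee^Z$, but not to (1), whose dispersion term is nested and need not be convex in the decision. To our knowledge, neither fast rates for mean-semideviations of merely convex costs nor the formula of Theorem 1 have appeared before.

### 1.2 Recursive Optimization at Fast Rates

Our algorithm applies Newton-type steps to a saddle formulation of the problem. The saddle function lacks curvature in two places: it is affine in the multiplier, and for $p>1$ it can be flat along a primal direction. We add one feedback term for each defect.

***Relation to the Literature:*** The saddle formulation is the lifting of [JLZ24], written for a general regularizer. The primal update and its basic inequality are those of the Online Newton Step [HAK07]. Absorbing a second-order regret term through a variance bound is the method of [KGvE16], and deriving variance bounds from midpoint convexity follows [BJM06]. The offline analysis uses Catoni's localized prior [Cat07], and the lower bounds use the methods of Assouad and Le Cam [Tsy09].

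### *Organization of the Paper*

Section 2 states the problem. Section 3 presents the rate formula, its consequences and the lower bounds. Section 4 develops the upper bounds, and Section 5 concludes. Longer proofs are collected in Section 6 (Appendix).

### *Notation & Definitions*

The symbol $\mathsf E$ denotes integration with respect to the law $\mathcal P$ of the exogenous information $W$, with all else held fixed. The average over an IID sample $W^1,\dots,W^n$ is $\mathsf E_n$, and expectation over that sample is $\mathbb E$. We put $f(t)=t^{1/p}$, and write $g'_+$ for a right derivative.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants depend only on the quantities $\mathcal R,p,c,G,M,B,B_-,B_+$ introduced below. They *never* depend on $n$, $N$ or the problem instance.

## 2 Problem Setting & Preliminaries

Following [KP18], a risk regularizer is a convex, nonnegative, nondecreasing and $1$-Lipschitz function $\mathcal R:\mathbb R\to\mathbb R$. We consider the program
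$$\phi_*=\min_{\boldsymbol x\in\mathcal X}\ \phi(\boldsymbol x),\qquad \phi(\boldsymbol x)=\rho\big(F(\boldsymbol x,W)\big).$$

**Assumption 1 (Risk Measure).** In (1), $p\in[1,\infty)$, $c\in(0,1]$, and $\mathcal R$ is a risk regularizer. If $p>1$, then $\mathcal R(0)>0$.

The last requirement is weaker than the positivity condition **C4** of [KP18]. No smoothness is imposed on $\mathcal R$.

**Assumption 2 (Admissible Instances).** Constants $G,M,B>0$ are given. The set $\mathcal X$ is a nonempty compact convex subset of the unit ball of $\mathbb R^N$. The measurable cost $F$ is convex in $\boldsymbol x$, with a measurable subgradient $\underline\nabla F$. For all $\boldsymbol x\in\mathcal X$ and all $w$,
$$\|\underline\nabla F(\boldsymbol x,w)\|_2\le G,\qquad|\mathsf EF(\boldsymbol x,W)|\le M,\qquad|F(\boldsymbol x,w)-\mathsf EF(\boldsymbol x,W)|\le B .$$

Under these assumptions, $\rho$ is convex and monotone, and $\phi$ is convex [KP18, Theorem 1 and Corollary 1].

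**Definition 1 (Minimax Rate).**
$$\mathfrak M_B(n,N)=\sup_{\mathcal X,F}\ \inf_{\widehat{\boldsymbol x}}\ \sup_{\mathcal P}\ \mathbb E\{\phi(\widehat{\boldsymbol x})-\phi_*\}.$$
The infimum is over all $\mathcal X$-valued, possibly randomized, functions of $W^1,\dots,W^n$. The inner supremum is over the laws for which Assumption 2 holds.

Here the estimator knows $F$ and observes the sample. Lower bounds on $\mathfrak M_B$ thus apply to every oracle-based method that consumes $n$ samples.

## 3 Minimax Rates of Mean-Semideviation Models

### 3.1 Basic Concepts

Let $\Psi=\mathcal R^p$ and $\psi=\Psi'_+$.

**Definition 2 (Moduli).** For $A,\delta>0$, and with suprema over $-A\le u\le v\le A$, let
$$\omega_A(\delta)=\sup\{\psi(v)-\psi(u):v-u\le\delta\},\qquad\Omega_A(\delta)=\sup\{v-u:\psi(v)-\psi(u)\le\delta\},$$
$$\Gamma_A(n,N)=\min\Big\{\tfrac1{\sqrt n},\ \sqrt{\tfrac Nn}\,\Omega_A\Big(\sqrt{\tfrac Nn}\Big)\Big\}+\tfrac1{\sqrt n}\,\omega_A\Big(\tfrac1{\sqrt n}\Big).$$

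By [KP18, Theorem 2], a nonconstant regularizer satisfies $\mathcal R'_+=C_SF_Y$ for some cdf $F_Y$ and some $C_S\in(0,1]$. For $p=1$, the two moduli are therefore, up to scaling, those of $F_Y$ and of its quantile function.

Cutting an interval into $\lceil\lambda\rceil$ equal pieces shows that, for $\lambda\ge1$,
$$\omega_A(\lambda\delta)\le2\lambda\,\omega_A(\delta),\qquad\Omega_A(\lambda\delta)\le2\lambda\,\Omega_A(\delta).\tag{2}$$
Since $\Omega_A(\delta)=2A$ for large $\delta$, it follows that, for fixed $A$,
$$\Omega_A(\delta)\gtrsim\min\{\delta,1\},\qquad n^{-1}\lesssim\Gamma_A(n,N)\lesssim n^{-1/2}.\tag{3}$$

We call $B$ *regular* if each of the points $\pm B$ has a neighborhood on which $\psi$ is either constant or bi-Lipschitz. This places no restriction on $\psi$ elsewhere.

### 3.2 A Characterization of the Minimax Rate

**Theorem 1 (Minimax Rate | Convex Case).** *Let Assumption 1 hold, and fix any $0<B_-<B<B_+$. Then, for all $n,N\ge1$,*
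$$\Gamma_{B_-}(n,N)\ \lesssim\ \mathfrak M_B(n,N)\ \lesssim\ \Gamma_{B_+}(n,N).$$
*If $B$ is regular, then $\mathfrak M_B(n,N)\asymp\Gamma_B(n,N)$.*

*Proof of Theorem 1.* See Section 4.5. ∎

**Corollary 1 (When Does Risk Aversion Accelerate?).** *Let Assumption 1 hold, and fix $N$ and $B_0\in(0,\infty]$.*

1. *$\mathfrak M_B(n,N)=o(n^{-1/2})$ for every $B<B_0$ if and only if $\psi$ is continuous and strictly increasing on $(-B_0,B_0)$.*
2. *$\mathfrak M_B(n,N)=\mathcal O(n^{-1})$ for every $B<B_0$ if and only if $\psi$ is locally bi-Lipschitz on $(-B_0,B_0)$.*

*Proof of Corollary 1.* By Theorem 1, each rate holds for every $\mathfrak M_B$, $B<B_0$, exactly when it holds for every $\Gamma_A$, $A<B_0$. All the $\omega_A$ vanish at $0+$ exactly when $\psi$ is continuous. All the $\Omega_A$ vanish at $0+$ exactly when $\psi$ is strictly increasing. Finally, $\omega_A(\delta)+\Omega_A(\delta)=\mathcal O(\delta)$ says that $\psi$ is bi-Lipschitz on $[-A,A]$. ∎

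For $p=1$, the first condition says that $F_Y$ is continuous and *strictly increasing* on $(-B_0,B_0)$. For $p>1$, since $\psi=p\mathcal R^{p-1}\mathcal R'_+$, it says that $F_Y$ is continuous and *positive* there.

### 3.3 Examples

**Entropic and Gaussian-antiderivative mean-semideviations.** These are the models of [KP18] with logistic and Gaussian $F_Y$. In both, $\psi$ is locally bi-Lipschitz on $\mathbb R$. Hence, for every $p$ and $B$,
$$\mathfrak M_B(n,N)\asymp\min\{n^{-1/2},\,N/n\}.$$
For instance, a newsvendor who uses either model attains the rate $1/n$ uniformly over all demand laws on a given bounded interval, including discrete ones.

**Piecewise linear regularizers.** For $p=1$, these have rate $n^{-1/2}$. They include the expectation and the mean-upper-semideviation.

**Intermediate rates.** Let $p=1$, and let $Y$ have a density comparable to $|y|^{\kappa-1}$ on $[-B_+,B_+]$, where $\kappa>0$. For $\delta\le1$, the moduli are $\omega_A(\delta)\asymp\delta^{\min\{1,\kappa\}}$ and $\Omega_A(\delta)\asymp\delta^{\min\{1,1/\kappa\}}$ at both $A=B_-$ and $A=B_+$. For fixed $N$, the minimax rate is therefore of order
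$$n^{-(1+\min\{\kappa,1/\kappa\})/2}.$$
Together with the previous example, this gives every exponent in $[1/2,1]$.

*Remark 1.* Suboptimality is always measured in the risk measure being optimized. The constants necessarily deteriorate as $c\to0$, so these results do not give a faster way to solve a risk-neutral problem. ∎

### 3.4 Lower Bounds

Each term of $\Gamma$ is forced by costs that are affine in the decision.

**Proposition 1 (The Price of Flatness).** *Under Assumption 1,*
$$\mathfrak M_B(n,N)\gtrsim\min\big\{n^{-1/2},\sqrt{N/n}\ \Omega_{B_-}(\sqrt{N/n})\big\}.$$

**Proposition 2 (The Price of Steepness).** *Under Assumption 1,* $\mathfrak M_B(n,N)\gtrsim n^{-1/2}\,\omega_{B_-}(n^{-1/2})$.

*Proofs of Propositions 1 and 2.* See Sections 6.1 and 6.2 (Appendix). ∎

## 4 The $\textit{MENTOR}^p$ Algorithm

Assumptions 1 and 2 are in force throughout this section. We write $\omega=\omega_{B_+}$ and $\Omega=\Omega_{B_+}$, and we let $[v]$ be the projection of $v$ onto $[-B_+,B_+]$. Define
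$$\delta=n^{-1/2},\quad\delta_N=\sqrt{N/n},\quad\bar\omega=\omega(\delta)+\delta,\quad\eta_0=\frac{\delta_N}{\Omega(\delta_N)},\quad\gamma_0=\frac\delta{\bar\omega},$$
$$r=\delta_N\Omega(\delta_N)+\delta\bar\omega=\frac N{n\eta_0}+\frac1{n\gamma_0}.\tag{4}$$

We say that the *curved regime* holds if $N\le n$, and either $p=1$ or $\mathcal R'_+>0$ on $(-B_+,\infty)$. In this regime $\eta_0\lesssim1$ by (3). We always have $\gamma_0\le1$ and $nr\ge1$.

### 4.1 Mean-Semideviations in Saddle Form

Let $\mathcal Z$ be the convex hull of $\{F(\boldsymbol x,\cdot):\boldsymbol x\in\mathcal X\}$. Every $Z\in\mathcal Z$ satisfies $|\mathsf EZ|\le M$ and $|Z-\mathsf EZ|\le B$. By convexity of $F$, it also dominates some $F(\boldsymbol x,\cdot)$.

If $p>1$, put $\mathcal I=[\mathcal R(0),\mathcal R(B)]$ and $z(Z)=\|\mathcal R(Z-\mathsf EZ)\|_{\mathcal L_p}$. Jensen's inequality gives $z(Z)\in\mathcal I$. If $p=1$, put $\mathcal I=\{1\}$ and $z(Z)=1$. Define
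$$h(v,z)=c\Big(\frac{\Psi(v)}{pz^{p-1}}+\frac{p-1}pz\Big),\quad h_v(v,z)=\frac{c\,\psi(v)}{pz^{p-1}},\quad h_z(v,z)=c\,\frac{p-1}p\Big(1-\frac{\Psi(v)}{z^p}\Big).$$
The map $(t,z)\mapsto t^p/z^{p-1}$ is convex and nondecreasing in $t\ge0$. Hence $h$ is jointly convex, with subgradient $(h_v,h_z)$. For $|y|\le2M$, $z\in\mathcal I$ and $b\in[0,1]$, let
$$L(Z,y,z;b)=y+(1-b)(\mathsf EZ-y)+\mathsf Eh(Z-y,z),\qquad a(Z)=\mathsf Eh_v\big(Z-\mathsf EZ,z(Z)\big).$$
The function $L$ is convex in $(Z,y,z)$, nondecreasing in $Z$, and affine in $b$. Hölder's inequality gives $a(Z)\in[0,1]$.

Fix a minimizer $\boldsymbol x^*$, and put $Z^*=F(\boldsymbol x^*,\cdot)$, $y^*=\mathsf EZ^*$, $U^*=Z^*-y^*$ and $z^*=z(Z^*)$.

**Lemma 1 (Saddle Form).** *For all $Z\in\mathcal Z$ and all $y,z,b$ as above,*
$$L\big(Z,\mathsf EZ,z(Z);b\big)=\rho(Z)\le L\big(Z,y,z;a(Z)\big).\tag{5}$$
*There is $b^*\in[0,1]$ such that $L(Z,y,z;b^*)\ge\phi_*$ for all such $(Z,y,z)$, and $|b^*-a(Z^*)|\lesssim\bar\omega$.*

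*Proof of Lemma 1.* The equality in (5) follows by substitution. For the inequality, apply the subgradient inequality for $h$ at $(Z-\mathsf EZ,z(Z))$, where $h_z$ has mean zero.

By (5), $\min_{\boldsymbol x,y,z}\max_bL(F(\boldsymbol x,\cdot),y,z;b)=\phi_*$. The minimax theorem for continuous convex-concave functions on compact convex sets provides $b^*$. Monotonicity in $Z$ extends the bound to $\mathcal Z$.

Finally, $y\mapsto L(Z^*,y,z^*;b^*)$ is minimized at the interior point $y^*$, so zero lies between its one-sided derivatives there. The left derivative is $b^*-a(Z^*)$. The right derivative exceeds it by a bounded multiple of $\mathsf E\{\psi(U^*)-\psi(U^*-)\}\le\omega(\delta)$. ∎

### 4.2 Algorithm Motivation: Curvature Controls Noise

The next lemma is the basis of both fast upper bounds. Given $(Z,y,z)$ as above, write
$$V=Z-y,\quad e=\mathsf EV,\quad s=z-z^*,\quad\Lambda=L(Z,y,z;b^*)-\phi_*\ge0,\quad\alpha=\mathsf Eh_v([V],z)-b^*.\tag{6}$$

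**Lemma 2 (Curvature Controls Noise).** *In the curved regime, there is a constant $\sigma_0>0$ such that*
$$\Lambda+s^2\lesssim\Lambda+\sigma_0se,\tag{7}$$
$$\eta_0\mathsf E(V-U^*)^2+\eta_0(y-y^*)^2+\gamma_0\mathsf E\big(\psi([V])-\psi(U^*)\big)^2+\gamma_0\alpha^2\ \lesssim\ \Lambda+s^2+r.\tag{8}$$
*In particular, for every $Z\in\mathcal Z$, with $U=Z-\mathsf EZ$,*
$$\eta_0\mathsf E(U-U^*)^2+\gamma_0\mathsf E\big(\psi(U)-\psi(U^*)\big)^2+\gamma_0\big(a(Z)-b^*\big)^2\ \lesssim\ \rho(Z)-\phi_*+r.\tag{9}$$

*Proof of Lemma 2.* See Section 6.3 (Appendix). ∎

The lemma says nothing about the distance between decisions, and minimizers need not be unique.

### 4.3 The $\textit{MENTOR}^p$ Algorithm

Let $\mathcal U=\mathcal X\times[-2M,2M]\times\mathcal I$, with generic element $\boldsymbol u=(\boldsymbol x,y,z)$.

> **Algorithm 1 ($\textit{MENTOR}^p$)**
>
> **Input:** $\boldsymbol u^1\in\mathcal U$, $b^1\in[0,1]$, parameters $\lambda>0$ and $\eta,\gamma,\sigma\ge0$. Set $\mathbf A_0=\lambda\mathbf I_{N+2}$.
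>
> **for** $t=1,\dots,n$ **do**
>
> 1. Obtain $F(\boldsymbol x^t,W^t)$ and $\underline\nabla F(\boldsymbol x^t,W^t)$. Set $V_t=F(\boldsymbol x^t,W^t)-y^t$ and $\xi_t=h_v(V_t,z^t)$.
> 2. Set $\boldsymbol g_t=\big((1-b^t+\xi_t)\underline\nabla F(\boldsymbol x^t,W^t),\ \ b^t-\xi_t,\ \ h_z(V_t,z^t)+\sigma V_t\big)$.
> 3. Set $\mathbf A_t=\mathbf A_{t-1}+\eta\,\boldsymbol g_t\boldsymbol g_t^{T}$. Let $\boldsymbol u^{t+1}$ be the projection of $\boldsymbol u^t-\mathbf A_t^{-1}\boldsymbol g_t$ onto $\mathcal U$, in the norm induced by $\mathbf A_t$.
> 4. Set $d_t=V_t+\gamma\big(b^t-h_v([V_t],z^t)\big)$. Let $b^{t+1}$ be the projection of $b^t-d_t/(\lambda+\gamma t)$ onto $[0,1]$.
>
> **Output:** $\bar{\boldsymbol x}=n^{-1}\sum_{t\le n}\boldsymbol x^t$.

The terms multiplied by $\sigma$ and $\gamma$ are the two feedback terms. The first produces the product $se$ in (7). The second pulls the multiplier toward the sampled slope of $h$, which by (8) is close to $b^*$ on average. The method stores $\mathcal O(N^2)$ numbers and needs a single information stream.

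### 4.4 Convergence Analysis

**Theorem 2 (Rate | $\textit{MENTOR}^p$).** *Let Assumptions 1 and 2 hold.*

1. *If $\lambda=\sqrt n$ and $\eta=\gamma=\sigma=0$, then $\mathbb E\{\phi(\bar{\boldsymbol x})-\phi_*\}\lesssim n^{-1/2}$.*
2. *There is a constant $\theta\in(0,1]$ such that, in the curved regime, the choice $\lambda=nr$, $\eta=\theta\eta_0$, $\gamma=\theta\gamma_0$, $\sigma=\sigma_0$ gives $\mathbb E\{\phi(\bar{\boldsymbol x})-\phi_*\}\lesssim r\log(2n)$.*

*With the better of the available tunings, the error is $\lesssim\min\{n^{-1/2},\ \Gamma_{B_+}(n,N)\log(2n)\}$.*

*Proof of Theorem 2.* For the two numbered claims, see Section 6.4 (Appendix). For the last claim, (3) gives
$$\min\{n^{-1/2},r\}\lesssim\Gamma_{B_+}\ \text{ in the curved regime},\qquad n^{-1/2}\lesssim\Gamma_{B_+}\ \text{ otherwise}.\tag{10}$$
Indeed, outside the curved regime, either $N>n$ or $\psi$ vanishes on a nondegenerate subinterval of $[-B_+,B_+]$. In both cases $\Omega(\delta_N)\gtrsim1$. ∎

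The first tuning is ordinary stochastic descent-ascent, as in [NJLS09].

*Remark 2 (Pathwise Convergence).* Almost sure convergence can be added for two more logarithms. Fix $N$. For $k=1,2,\dots$, run the better tuning with $n=2^k$ on the cost $F+\mu_k\|\boldsymbol x\|_2^2$, where $\mu_k=\min\{1,k^3\Gamma_{B_+}(2^k,N)\}$. This cost is admissible with constants $G+2$, $M+1$ and $B$.

Let $\bar{\boldsymbol x}_k$ be the output, and let $\boldsymbol x^\dagger$ be the minimizer of $\phi$ of least norm. The expected suboptimality of $\bar{\boldsymbol x}_k$ for $\phi+\mu_k\|\cdot\|_2^2$ is $\lesssim\mu_k/k^2$. Therefore
$$\mathbb E\{\phi(\bar{\boldsymbol x}_k)-\phi_*\}\lesssim\mu_k,\qquad\mathbb E\big(\|\bar{\boldsymbol x}_k\|_2^2-\|\boldsymbol x^\dagger\|_2^2\big)_+\lesssim k^{-2}.$$
Both bounds are summable. Almost surely, every cluster point of $\bar{\boldsymbol x}_k$ is thus optimal and has norm at most $\|\boldsymbol x^\dagger\|_2$, so $\bar{\boldsymbol x}_k\to\boldsymbol x^\dagger$. ∎

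### 4.5 Removing the Logarithm

Let $\phi_n$ be the objective obtained by replacing $\mathsf E$ with $\mathsf E_n$ everywhere in $\phi$. For $\beta>0$, let $\widehat{\boldsymbol x}_\beta$ be the mean of the probability measure on $\mathcal X$ with density proportional to $\exp(-\beta\phi_n)$. Densities are relative to Lebesgue measure on the affine hull of $\mathcal X$.

**Theorem 3 (Rate | Exponential Weights).** *Let Assumptions 1 and 2 hold. There is a constant $\theta>0$ such that, in the curved regime, the choice $\beta=\theta\eta_0n$ gives $\mathbb E\{\phi(\widehat{\boldsymbol x}_\beta)-\phi_*\}\lesssim r$.*

*Proof of Theorem 3.* See Section 6.5 (Appendix). ∎

*Proof of Theorem 1.* The lower bound follows from Propositions 1 and 2. The upper bound follows from Theorem 2(1), Theorem 3 and (10).

Now let $B$ be regular. Choose $B_\pm$ so close to $B$ that $[B_-,B_+]$ and its reflection lie in the interiors of the two neighborhoods. Then $\omega_{B_+}(t)\le\omega_{B_-}(t)+Ct$. If $\psi$ is constant on one of the neighborhoods, then $\Omega_{B_-}\gtrsim1$. Otherwise $\Omega_{B_+}(t)\le\Omega_{B_-}(t)+C\min\{t,1\}$. In both cases, (3) yields $\Gamma_{B_+}\lesssim\Gamma_{B_-}$. Since $\Gamma_B$ lies between the two, the last claim follows. ∎

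## 5 Conclusion

For bounded Lipschitz convex costs, and with $\mathcal R(0)>0$ when $p>1$, the difficulty of a mean-semideviation problem is described by the moduli of continuity of $(\mathcal R^p)'$ and of its inverse. In fixed dimension, the rate ranges from $n^{-1/2}$ to $n^{-1}$, and the risk-neutral problem lies at the slow end. The choice of regularizer is therefore a statistical decision as well as a modeling one. We have not treated unbounded costs or the case $p>1$, $\mathcal R(0)=0$. We also do not know whether a recursive first-order method can avoid the logarithm in Theorem 2.

## 6 Appendix: Proofs

We repeatedly use the following fact. If $U$ is bounded and centered under some law, then the mean of $\Psi(U)$ under that law is at least $\mathcal R(0)^p$. Consequently, at all arguments of $f$ below, $f'$ is bounded above and away from zero, and $f''$ is bounded.

### 6.1 Proof of Proposition 1

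Let $k=\min\{N,n\}$ and $\varepsilon=\frac12\sqrt{k/n}$, and let $\kappa\in(0,1]$ be a small constant. Put
$$\ell=\min\{\Omega_{B_-}(\kappa\varepsilon)/7,\ G/\sqrt k,\ M\}.$$
There is an interval $[v-3\ell,v+3\ell]\subset[-B_-,B_-]$ on which $\psi$ increases by at most $\kappa\varepsilon$.

*The instances.* Let $\mathcal X=[-k^{-1/2},k^{-1/2}]^k\times\{0\}^{N-k}$, and use the coordinates $t_i=\sqrt k\,x_i\in[-1,1]$. For $\chi\in\{\pm1\}^k$, define
$$\mathcal P_\chi(W=0)=\tfrac12,\qquad\mathcal P_\chi\big(W=(i,j)\big)=\frac{1+\varepsilon\chi_ij}{4k}\quad(i\le k,\ j=\pm1),$$
$$F(\boldsymbol x,0)=-v,\qquad F\big(\boldsymbol x,(i,j)\big)=v+j\ell t_i .$$
The mean cost is $m=\sum_i\mu_it_i$, where $\mu_i=\varepsilon\ell\chi_i/(2k)$. Thus $|m|\le\ell$. The centered cost $U$ equals $U_0=-v-m$ when $W=0$, and lies in $[v-2\ell,v+2\ell]$ otherwise. All these instances are admissible.

*Their objectives.* Put $S=\mathsf E\Psi(U)$. The objective $\phi=m+cf(S)$ is Lipschitz. Along each line in the direction of $t_i$, and outside a countable set,
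$$\partial_i\phi=\mu_i+cf'(S)\big(\mathsf E\{\psi(U)\,\partial_iF\}-\mu_i\mathsf E\psi(U)\big).$$
On $\{W\ne0\}$ we have $|\psi(U)-\psi(v)|\le\kappa\varepsilon$. Hence
$$\big|\mathsf E\{\psi(U)\partial_iF\}-\psi(v)\mu_i\big|\le\kappa|\mu_i|,\qquad\mathsf E\psi(U)\le\tfrac12\big(\psi(U_0)+\psi(v)+\kappa\big).$$
Since $S\ge\Psi(U_0)/2$ and $\mathcal R'_+\le1$, we also have $f'(S)\psi(U_0)\le2^{1-1/p}$. Using $\psi(v)\ge0$, we obtain, for small $\kappa$,
$$\partial_i\phi/\mu_i\ge1-2^{-1/p}-2\kappa f'(S)\ge\tfrac12(1-2^{-1/p}).$$
Moving the coordinates one at a time to $-\chi$ gives
$$\phi(\boldsymbol x)-\phi_*\gtrsim\frac{\varepsilon\ell}k\sum_{i\le k}(1+\chi_it_i).$$

*Testing.* If $\chi$ and $\chi'$ differ in one coordinate, then
$$\mathrm{KL}(\mathcal P_\chi\|\mathcal P_{\chi'})=\frac\varepsilon{2k}\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{2\varepsilon^2}k=\frac1{2n}.$$
By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. For uniformly random $\chi$, every estimator therefore satisfies $\mathbb E\{\chi_i\widehat t_i\}\ge-1/2$ for each $i$. Thus $\mathfrak M_B\gtrsim\varepsilon\ell$, and (2) gives
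$$\mathfrak M_B\gtrsim\min\big\{n^{-1/2},\ \sqrt{k/n}\ \Omega_{B_-}(\sqrt{k/n})\big\}.$$
This is the claim if $N\le n$. If $N>n$, the right side is $\gtrsim n^{-1/2}$ by (3). ∎

### 6.2 Proof of Proposition 2

Let $\delta=n^{-1/2}$. Proposition 1 and (3) give $\mathfrak M_B\gtrsim\delta^2$. We may therefore assume that $\omega_{B_-}(\delta)\ge K\delta$, for a large constant $K$. Let $\tau=\kappa\delta$, for a small constant $\kappa$.

By (2), there is $v\in[-B_-,B_-]$ with
$$Q:=\psi(v+\tau)-\psi(v-\tau)\ge\tfrac12\omega_{B_-}(\tau)\ge\tfrac\kappa4\omega_{B_-}(\delta)\ge K\tau/4 .$$
By the pigeonhole principle, there is also $v'\in[-B_-,B_-]$ with $\psi(v'+3\tau)-\psi(v'-3\tau)\lesssim\tau$.

*The instances.* Let $x\in[-1,1]$ be the first coordinate of the decision, and set the others to zero. Put $v_0=-(v+v')/6$. Consider four outcomes and two laws $\mathcal P_\pm$:

| Cost | $v+\tau x$ | $v'-\tau x$ | $v_0+B/3$ | $v_0-B/3$ |
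|---|---|---|---|---|
| Probability | $1/8$ | $1/8$ | $3/8\pm3\tau/B$ | $3/8\mp3\tau/B$ |

The mean cost is $\pm2\tau$ for every $x$. The first centered cost $U_1$ is thus at most $v-\tau$ under $\mathcal P_+$, and at least $v+\tau$ under $\mathcal P_-$. The second satisfies $\psi(U_2)=\psi(v')+\mathcal O(\tau)$. The last two do not depend on $x$.

*Their objectives.* For almost every $x$,
$$\phi_\pm'(x)=\tfrac{c\tau}8f'\big(\mathsf E\Psi(U)\big)\big(\psi(U_1)-\psi(U_2)\big).$$
Here $\mathsf E\Psi(U)=S_0+\mathcal O(\tau)$, where $S_0$ is the value obtained by putting $\tau=0$ in the table. With $\lambda=cf'(S_0)/8\asymp1$, we get
$$\phi_+'\le\lambda\tau\big(\psi(v-\tau)-\psi(v')\big)+C\tau^2,\qquad\phi_-'\ge\lambda\tau\big(\psi(v+\tau)-\psi(v')\big)-C\tau^2.$$

Subtract from all four costs the linear function of $x$ whose slope is the average of these two leading terms. That slope is $\mathcal O(\tau)$, and the centered costs do not change. For small $\kappa$, both resulting instances are admissible, because $B_-<B$. For large $K$, they satisfy $\phi'_+\le-\lambda\tau Q/4$ and $\phi'_-\ge\lambda\tau Q/4$. The suboptimality of $x$ under $\mathcal P_\pm$ is then at least $\lambda\tau Q(1\mp x)/4$.

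*Testing.* We have $\mathrm{KL}(\mathcal P_+\|\mathcal P_-)\lesssim\tau^2=\kappa^2/n$. For small $\kappa$, the laws of the two samples are within $1/2$ in total variation. The average of the two expected suboptimalities is therefore at least $\lambda\tau Q/8\gtrsim\delta\,\omega_{B_-}(\delta)$. ∎

### 6.3 Proof of Lemma 2

For a convex function $g$, let $J_g(u,v)=\frac12g(u)+\frac12g(v)-g(\frac{u+v}2)$.

*Step 1: A scalar inequality.* We claim that, for $|u|\le B$ and $|v|\le B+3M$,
$$\eta_0(v-u)^2+\gamma_0\big(\psi([v])-\psi(u)\big)^2\lesssim J_\Psi(u,v)+r.\tag{11}$$
For an interval $[u_1,u_2]$ of length $\ell$,
$$J_\Psi(u_1,u_2)=\frac12\int_0^{\ell/2}\big(\psi(u_2-t)-\psi(u_1+t)\big)\,dt .$$
This quantity increases with the interval. Its integrand is nonnegative and nonincreasing, so
$$J_\Psi(u_1,u_2)\ge\tfrac t2\big(\psi(u_2-t)-\psi(u_1+t)\big),\qquad0\le t\le\ell/2.\tag{12}$$
Moreover $|v-u|\lesssim|[v]-u|$, because $|[v]-u|\ge B_+-B$ whenever $[v]\ne v$. It is thus enough to treat an interval $[u_1,u_2]\subset[-B_+,B_+]$.

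Abbreviate $\Omega=\Omega(\delta_N)$. If $\ell<4\Omega$, then $\eta_0\ell^2\le16r$. Otherwise, the middle half of the interval contains at least $\ell/(8\Omega)$ consecutive intervals of length $2\Omega$. On each of these, $\psi$ increases by more than $\delta_N$. Taking $t=\ell/4$ in (12) gives $J_\Psi\ge\eta_0\ell^2/64$.

Next, let $Q=\psi(u_2)-\psi(u_1)$. If $Q<4\bar\omega$, then $\gamma_0Q^2\le16r$. Otherwise, put $t=\delta\lfloor Q/(4\bar\omega)\rfloor\ge\gamma_0Q/8$. On any subinterval of length at most $t$, the function $\psi$ increases by at most $Q/4$. Hence $t<\ell/2$, and (12) gives $J_\Psi\ge tQ/4\ge\gamma_0Q^2/32$. This proves (11).

*Step 2: The midpoint inequality.* By Lemma 1, $L(\cdot\,;b^*)\ge\phi_*$ at the midpoint of $(Z,y,z)$ and $(Z^*,y^*,z^*)$. All terms of $L$ other than $h$ are affine, so
$$\Lambda\ge2\,\mathsf EJ_h\big((V,z),(U^*,z^*)\big).\tag{13}$$

*Step 3: Proof of (7) and of the bound*
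$$\mathsf EJ_\Psi(U^*,V)\lesssim\Lambda+s^2.\tag{14}$$
If $p=1$, then $s=0$ and $h=c\Psi$, so both are immediate, with $\sigma_0=1$.

Let $p>1$. In the curved regime, $\mathcal R'_+$ is positive at $-(B+B_+)/2$. Therefore $\mathcal R(-B)>0$, and there is a constant $\kappa_0>0$ such that, for $u,v$ as in Step 1,
$$\mathcal R(v)-\mathcal R(u)=\kappa\,(v-u)\quad\text{for some }\kappa=\kappa(u,v)\in[\kappa_0,1].\tag{15}$$
Put
$$t_1=\frac{\mathcal R(v)}z,\quad t_0=\frac{\mathcal R(u)}{z^*},\quad q=t_1-t_0,\quad T=\Big(\frac{\mathcal R(u)+\mathcal R(v)}2\Big)^p-\Psi\Big(\frac{u+v}2\Big)\ge0 .$$
Then
$$\mathcal R(v)-\mathcal R(u)=zq+t_0s.\tag{16}$$

Let $g(t)=t^p$. On any compact subset of $(0,\infty)\times[0,\infty)$, we have $J_g(t,t')\asymp(t-t')^2$, since the ratio extends to a positive continuous function. With $\bar z=(z+z^*)/2$ and $\mu=z/(2\bar z)$, direct substitution gives
$$J_h\big((v,z),(u,z^*)\big)=\frac{c\bar z}p\Big(\mu t_1^p+(1-\mu)t_0^p-\big(\mu t_1+(1-\mu)t_0\big)^p\Big)+\frac{cT}{p\bar z^{p-1}} .$$
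The bracket is concave in $\mu$ and vanishes at $\mu=0,1$. It is thus at least $2\min\{\mu,1-\mu\}J_g(t_0,t_1)$. Since $\mu$ is bounded away from $0$ and $1$, we get $J_h\gtrsim q^2+T$. Evaluating at $(u,v)=(U^*,V)$ and using (13),
$$\mathsf Eq^2+\mathsf ET\lesssim\Lambda.\tag{17}$$

By (16), $J_\Psi(u,v)=J_g(\mathcal R(u),\mathcal R(v))+T\lesssim q^2+s^2+T$. This proves (14).

Also $t_0\gtrsim1$. Hence (15) and (16) give, for some constant $c_1>0$,
$$s(v-u)=\frac{t_0s^2+zqs}\kappa\ge c_1s^2-Cq^2 .$$
Since $\mathsf E(V-U^*)=e$, (17) yields $se\ge c_1s^2-C_1\Lambda$. Thus (7) holds with $\sigma_0=1/(2C_1)$.

*Step 4: Conclusion.* The first and third terms of (8) are bounded by (11) and (14). For the second term, use the identity
$$\Lambda=(y-y^*)+(1-b^*)\mathsf E(V-U^*)+\mathsf E\{h(V,z)-h(U^*,z^*)\}.$$
It gives $|y-y^*|\lesssim\Lambda+\mathsf E|V-U^*|+|s|$, and both $\Lambda$ and $\eta_0$ are bounded. For the fourth term, Lemma 1 gives
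$$|\alpha|\lesssim\mathsf E|\psi([V])-\psi(U^*)|+|s|+\bar\omega,$$
and $\gamma_0\bar\omega^2\le r$. This proves (8).

Finally, take $(y,z)=(\mathsf EZ,z(Z))$. Then $e=0$, $\Lambda=\rho(Z)-\phi_*$ and $\alpha=a(Z)-b^*$. Hence (9) follows from (7) and (8). ∎

### 6.4 Proof of Theorem 2

Let $e_t,s_t,\Lambda_t,\alpha_t$ be the quantities (6) at $(F(\boldsymbol x^t,\cdot),y^t,z^t)$. Let $\mathbb E_t$ denote conditional expectation given $W^1,\dots,W^{t-1}$. Put
$$\boldsymbol u^*=(\boldsymbol x^*,y^*,z^*),\qquad\pi_t=\boldsymbol g_t^T(\boldsymbol u^t-\boldsymbol u^*),\qquad\tilde b_t=b^t-b^*.$$
Let $b\in[0,1]$ be any comparator, *possibly depending on the whole sample*, and put $\tilde b=b-b^*$. The quantities $\|\boldsymbol g_t\|_2$, $|d_t|$ and $\operatorname{diam}\mathcal U$ are all $\lesssim1$.

*Step 1: Pathwise inequalities.* Nonexpansiveness of the projection gives
$$2\pi_t\le\|\boldsymbol u^t-\boldsymbol u^*\|^2_{\mathbf A_t}-\|\boldsymbol u^{t+1}-\boldsymbol u^*\|^2_{\mathbf A_t}+\boldsymbol g_t^T\mathbf A_t^{-1}\boldsymbol g_t .$$
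The same inequality holds for $d_t(b^t-b)$, with $\lambda+\gamma t$ in place of $\mathbf A_t$. Summing over $t$,
$$\sum_t\pi_t\le\mathcal E+\frac\eta2\sum_t\pi_t^2,\qquad\sum_td_t(b^t-b)\le\mathcal E+\frac\gamma2\sum_t(b^t-b)^2,\tag{18}$$
where $\mathcal E$ is any deterministic upper bound on
$$C\lambda+\sum_t\boldsymbol g_t^T\mathbf A_t^{-1}\boldsymbol g_t+\sum_t\frac{d_t^2}{\lambda+\gamma t}.$$

Under the first tuning, we may take $\mathcal E=C\sqrt n$. Under the second, use $\eta\,\boldsymbol g_t^T\mathbf A_t^{-1}\boldsymbol g_t\le\log(\det\mathbf A_t/\det\mathbf A_{t-1})$. It bounds the first sum by $\eta^{-1}(N+2)\log(1+Cn)$. The second sum is $\lesssim\gamma^{-1}\log(2n)$. By (4), we may take $\mathcal E=C\theta^{-1}nr\log(2n)$. Until $\theta$ is fixed, constants do not depend on it.

*Step 2: The primal terms.* Let
$$L_t(\boldsymbol u)=y+(1-b^t)\big(F(\boldsymbol x,W^t)-y\big)+h\big(F(\boldsymbol x,W^t)-y,z\big).$$
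This function is convex. Without the term $\sigma V_t$, the vector $\boldsymbol g_t$ is a subgradient of $L_t$ at $\boldsymbol u^t$. Hence
$$\pi_t=L_t(\boldsymbol u^t)-L_t(\boldsymbol u^*)+D_t+\sigma s_tV_t,\qquad0\le D_t\lesssim1.\tag{19}$$
By (5), $\mathbb E_tL_t(\boldsymbol u^*)=\phi_*$. Therefore
$$\mathbb E_t\pi_t=H_t-\tilde b_te_t,\qquad H_t:=\Lambda_t+\sigma s_te_t+\mathbb E_tD_t.\tag{20}$$

*Step 3: The dual terms.* Write $d_t=e_t+\gamma(\tilde b_t-\alpha_t)+\nu_t$, where the $\nu_t$ are bounded martingale differences. We have
$$(\tilde b_t-\alpha_t)(\tilde b_t-\tilde b)-\tfrac12(\tilde b_t-\tilde b)^2=\tfrac12(\tilde b_t-\alpha_t)^2-\tfrac12(\tilde b-\alpha_t)^2\ge-\alpha_t^2-\tilde b^2 .$$
Also $\mathbb E\{\nu_t\tilde b_t\}=0$. Add the two inequalities in (18) and take expectations. The terms $\tilde b_te_t$ cancel, leaving
$$\mathbb E\sum_t(H_t-\tilde be_t)\le2\mathcal E+\mathbb E\sum_t\Big(\frac\eta2\pi_t^2+\gamma\alpha_t^2\Big)+\gamma n\,\mathbb E\tilde b^2+\mathbb E\Big\{\tilde b\sum_t\nu_t\Big\}.\tag{21}$$

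*Step 4: The comparator.* Let $\bar Z=n^{-1}\sum_tF(\boldsymbol x^t,\cdot)\in\mathcal Z$ and $\bar\Lambda=\rho(\bar Z)-\phi_*$. By monotonicity, $\phi(\bar{\boldsymbol x})-\phi_*\le\bar\Lambda$. For $b=a(\bar Z)$, convexity of $L$ and (5) give
$$\sum_t(\Lambda_t-\tilde be_t)=\sum_t\Big(L\big(F(\boldsymbol x^t,\cdot),y^t,z^t;b\big)-\phi_*\Big)\ge n\bar\Lambda.\tag{22}$$
Under the first tuning, $H_t\ge\Lambda_t$, and the right side of (21) is $\lesssim\sqrt n$. This proves the first claim.

*Step 5: Absorption.* Consider the second tuning. By (7),
$$H_t\gtrsim\Lambda_t+s_t^2+\mathbb E_tD_t\ge0 .$$
By (19), $|\pi_t|\lesssim|y^t-y^*|+|V_t-U^*(W^t)|+|s_t|+D_t$. Since $D_t^2\lesssim D_t$ and $\eta_0\lesssim1$, inequality (8) gives
$$\eta_0\mathbb E_t\pi_t^2+\gamma_0\alpha_t^2\lesssim H_t+r .$$
Moreover, $\mathbb E\{\tilde b\sum_t\nu_t\}\le\gamma n\,\mathbb E\tilde b^2+C/\gamma$, and $1/\gamma\lesssim\mathcal E$. Thus (21) becomes
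$$\mathbb E\sum_t(H_t-\tilde be_t)\le C\mathcal E+C\theta\,\mathbb E\sum_tH_t+2\theta n\gamma_0\,\mathbb E\tilde b^2.\tag{23}$$

We use (23) twice. With $b=b^*$ and $C\theta\le1/2$, it gives $\mathbb E\sum_tH_t\lesssim\mathcal E$, and hence $\mathbb E\sum_t\Lambda_t\lesssim\mathcal E$. With $b=a(\bar Z)$, inequality (9) gives $\gamma_0\tilde b^2\lesssim\bar\Lambda+r$. Combining these bounds with (22) and (23),
$$n\,\mathbb E\bar\Lambda\le C\mathcal E+C\theta n\,(\mathbb E\bar\Lambda+r).$$
Fixing $\theta$ small enough gives $\mathbb E\bar\Lambda\lesssim r\log(2n)$. ∎

### 6.5 Proof of Theorem 3

Write $\Phi=\phi-\phi_*$ and $\Phi_n=\phi_n-\phi_n(\boldsymbol x^*)$.

*Step 1: Comparison at a fixed decision.* Fix $\boldsymbol x$, and let $U$ be its centered cost. Put
$$K_1=U-U^*,\qquad K_2=\Psi(U)-\Psi(U^*),\qquad Q=|\psi(U)-\psi(U^*)|,\qquad K_3=\gamma_0Q^2 .$$
The $K_j$ are uniformly bounded. By (9),
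$$\mathsf EK_3+\eta_0\sum_{j\le3}\mathsf EK_j^2\lesssim\Phi(\boldsymbol x)+r.\tag{24}$$

Let $e_0=\mathsf E_nU^*$, $S=\mathsf E\Psi(U^*)$ and $S_n=\mathsf E_n\Psi(U^*-e_0)$. These do not depend on $\boldsymbol x$, and $\mathbb Ee_0^2+\mathbb E(S_n-S)^2\lesssim1/n$. With $T=\mathsf EK_2$ and $T_n=\mathsf E_n\Psi(U-e_0-\mathsf E_nK_1)-S_n$, we have
$$\Phi_n(\boldsymbol x)-\Phi(\boldsymbol x)=\mathsf E_nK_1+c\big(f(S_n+T_n)-f(S_n)-f(S+T)+f(S)\big).$$
Extend $f$ from $[\mathcal R(0)^p,\mathcal R(2B)^p]$ to $\mathbb R$ with two bounded derivatives. The last bracket is then $\lesssim|T_n-T|+|T|\,|S_n-S|$ in absolute value. Here $T^2\lesssim\mathsf EK_1^2$, and
$$|T_n-T|\lesssim|\mathsf E_nK_1|+|(\mathsf E_n-\mathsf E)K_2|+\mathsf E_n\Big|\int_0^{e_0}\big(\psi(U-t)-\psi(U^*-t)\big)dt\Big| .$$

If $|e_0|\le B_+-B$, the integral is at most $|e_0|(Q+2\omega(|e_0|))$ in absolute value. By (2), $\omega(|e_0|)\le2\bar\omega+2|e_0|/\gamma_0$. If $|e_0|>B_+-B$, the integral is $\lesssim e_0^2$. In both cases, it is
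$$\lesssim|e_0|Q+\delta\bar\omega+e_0^2/\gamma_0 .$$

For $\epsilon\in(0,1]$, we now use
$$|e_0|Q\le\epsilon K_3+\frac{e_0^2}{\epsilon\gamma_0},\qquad|T|\,|S_n-S|\le\epsilon\eta_0T^2+\frac{(S_n-S)^2}{\epsilon\eta_0}.$$
Take $\epsilon$ to be a small constant, and recall that $\mathsf EK_1=0$. By (24) and (4),
$$|\Phi_n(\boldsymbol x)-\Phi(\boldsymbol x)|\le\tfrac14\Phi(\boldsymbol x)+\Xi_0+C_2\sum_{j\le3}|(\mathsf E_n-\mathsf E)K_j|,$$
where $\Xi_0\ge0$ does not depend on $\boldsymbol x$, and $\mathbb E\Xi_0\lesssim r$.

*Step 2: An exponential moment.* For each of the eight choices of signs, let $\zeta=C_2\sum_j\pm(K_j-\mathsf EK_j)$. For small $\theta$, we have $\theta\eta_0|\zeta|\le1$. The inequality $\exp(t)\le1+t+t^2$ for $|t|\le1$, together with (24), then gives
$$\mathbb E\exp(\beta\,\mathsf E_n\zeta)\le\exp\big(\beta\theta\eta_0\mathsf E\zeta^2\big)\le\exp\big(\beta(\Phi(\boldsymbol x)+r)/4\big).$$
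Define $\Theta(\boldsymbol x)=C_2\sum_j|(\mathsf E_n-\mathsf E)K_j|-(\Phi(\boldsymbol x)+r)/4$ and $\Xi=\Xi_0+r/4$. We have shown that, for every $\boldsymbol x$,
$$|\Phi_n-\Phi|\le\tfrac12\Phi+\Xi+\Theta,\qquad\mathbb E\exp(\beta\Theta)\le8.\tag{25}$$

*Step 3: Localization.* Let $\Pi$ and $\Pi_n$ be the probability measures on $\mathcal X$ with densities proportional to $\exp(-\beta\Phi/4)$ and $\exp(-\beta\Phi_n)$, respectively. The measure $\Pi$ is deterministic. We first recall the standard bound
$$\int\Phi\,d\Pi\le4N/\beta.\tag{26}$$
To see it, let $I(\tau)=\int_{\mathcal X}\exp(-\tau\Phi)$. For $\tau'>\tau$, shrink $\mathcal X$ about $\boldsymbol x^*$ by the factor $\tau/\tau'$. Convexity of $\Phi$ gives $I(\tau')\ge(\tau/\tau')^NI(\tau)$. Hence $-I'(\tau)/I(\tau)\le N/\tau$, which is (26) at $\tau=\beta/4$.

The density of $\Pi_n$ relative to $\Pi$ is proportional to $\exp(-\beta(\Phi_n-\Phi/4))$. Two applications of Jensen's inequality, together with (25), give
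$$\begin{aligned}\frac\beta4\int\Phi\,d\Pi_n&\le\log\int\exp\big(\beta(\Phi/2-\Phi_n)\big)d\Pi-\log\int\exp\big(-\beta(\Phi_n-\Phi/4)\big)d\Pi\\&\le2\beta\Xi+\log\int\exp(\beta\Theta)\,d\Pi+\beta\int\Theta\,d\Pi+\frac{5\beta}4\int\Phi\,d\Pi .\end{aligned}$$
By (25), Fubini's theorem and Jensen's inequality, each of the two middle terms has expectation at most $\log8$. By (26), the last term is at most $5N$. Since $\Phi$ is convex and $\widehat{\boldsymbol x}_\beta$ is the mean of $\Pi_n$,
$$\mathbb E\Phi(\widehat{\boldsymbol x}_\beta)\le8\,\mathbb E\Xi+\frac{4(2\log8+5N)}{\theta\eta_0n}\lesssim r .\qquad∎$$
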